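# A Sharp Tail Condition and a Trimmed-Mean Limit for Stochastic Approximation with Min-Max Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Min-Max rule of Lužanin, Stojkovska and Kresoja blocks a step of stochastic approximation when the noisy function value exceeds the previous $m$ values. Its almost sure convergence is known for noise of finite variance. We study the rule with the threshold at the $r$th largest previous value, $1\le r<m$, and step size exponent $\alpha\in(1/2,1]$. The noisy values are assumed to satisfy a Lipschitz condition and an anti-concentration condition. Suppose that, given the observed value, the direction points on average towards the solution, and that this value controls its size through a random envelope $\rho$. We prove almost sure convergence when $\sum_k P(\rho>k^\alpha)^{r+1}<\infty$. For the original rule, $r=1$, this halves the tail index required by the classical method and allows noise without a mean. We then treat smooth nonnegative losses whose value and gradient come from the same sample. Under the same tail condition, dissipativity and a condition on critical values, the iterates approach the stationary points of an expected trimmed mean. The tail condition is necessary for losses of quadratic type. For least squares with symmetric, smooth, strictly unimodal errors, a bounded nondegenerate design and $\alpha<1$, we characterize every almost sure rate $o(k^{-\beta})$ with $0\le\beta<\alpha/2$.

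*Mathematics subject classification:* 90C15, 62L20.

*Key words:* Stochastic approximation, Adaptive step size, Descent direction, Heavy-tailed noise, Trimmed mean, Linear regression.

## 1. Introduction

This paper determines how much noise the Min-Max step size rule can tolerate, and where it leads the iterates when function values and gradients share their noise. The underlying problem is

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable, need not be convex, and is observed only with noise. A stochastic approximation (SA) method has the form

$$x_{k+1}=x_k+a_kd_k,\tag{1.2}$$

with step size $a_k$ and noisy search direction $d_k$. In the classical method of Robbins and Monro [19], $d_k$ is a negative noisy gradient, and the usual steps are $a_k=a/(k+1+A)^\alpha$.

Adaptive steps go back to Kesten [9], and to Delyon and Juditsky [4] in several dimensions. Krejić et al. [11] studied general descent directions, and Kresoja et al. [12] selected steps by comparing the current noisy value with a mean of earlier ones. Lužanin, Stojkovska and Kresoja [14] used the minimum and maximum of the last $m$ values instead, and proved almost sure (a.s.) convergence. Their theorem requires finite variance. It also requires the direction to satisfy the descent assumption after the step size is known. This is not automatic when one sample supplies both the value and the gradient. Orvieto et al. [18] exhibited the resulting bias for Polyak steps.

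For deterministic steps, Nguyen et al. [17] recently proved a.s. convergence under a negative drift condition and a $p$th noise moment with $p\alpha>1$. They also showed that this range is sharp. Kouritzin and Sadeghi [10] obtained a.s. rates for linear SA with heavy tails. Nonlinear transformations of the gradient, such as clipping, can handle heavier symmetric noise [1]. Merad and Gaïffas [15] analyse clipping at an exact quantile and use rolling quantiles in their implementation.

Closer to our setting are methods that select samples by their loss. Kawaguchi and Lu [8] and Shah et al. [21] rank a fresh batch at the current point, and observe that the mean update is the gradient of a rank-weighted objective. We use this idea. Haddock et al. [7] give bounds in expectation for quantile filtering of losses in the presence of outliers. The Min-Max rule is different in that it compares values taken at different iterates. Its windows overlap, and its step sizes depend on counters driven by these comparisons.

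We analyse the rule with the maximum replaced by the $r$th largest value, so that $r=1$ is the algorithm of [14]. Under the regularity assumption B1 below, the results are as follows.

1. The convergence theorem of [14] extends to directions with heavy tails, provided that large directions are signalled by large observed values. The requirement on the envelope $\rho$ is $\sum_kP(\rho>k^\alpha)^{r+1}<\infty$ (Theorem 3.1). For tail index $\nu$ this reads $(r+1)\nu\alpha>1$, in place of $\nu\alpha>1$ for the classical method.
2. For gradients of smooth nonnegative losses with shared samples, the descent assumption can be replaced by dissipativity and a condition on critical values. The iterates then approach the stationary points of an explicit trimmed objective, without convexity (Theorem 3.2). These points can differ from those of $f$.
3. In the shared-sample setting, replacing $\alpha$ by $\alpha-\beta$ in the series gives the rate $o(k^{-\beta})$, $\beta<\alpha/2$, on paths converging to a nondegenerate minimum. This needs a local anti-concentration bound, and a large enough gain if $\alpha=1$ (Theorem 3.3).
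4. Both series conditions are necessary for losses of quadratic type (Theorem 3.4).

The trimmed objective is a trimmed L-moment in the sense of Elamir and Seheult [5], who noted that such moments can exist when the mean does not. Powers of the tail probability also appear in Mori's strong law for trimmed sums [16].

Section 2 recalls the theorem of [14] and the probabilistic tools. Section 3 contains the algorithm and its analysis. Two examples are worked out in Section 4, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Stochastic Approximation with Min-Max Step Sizes

In [14] one observes $F_k=f(x_k)+\xi_k$ and $G_k=g(x_k)+\varepsilon_k$, where $g=\nabla f$. The $\xi_k$ are i.i.d., independent of the past, and have a positive density. Conditional expectations there refer to a $\sigma$-algebra for which $a_k$ is measurable, as assumed just before [14, Theorem 3.2]. Since $a_k$ is computed from $F_k$, we read this as a $\sigma$-algebra $\mathcal G_k$ containing the past and $F_k$. With $g(x^*)=0$ and positive constants $c,c_1,c_2$, the assumptions are:

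**A1** $\inf_{\|x-x^*\|>\epsilon}(x-x^*)^Tg(x)>0$ for every $\epsilon>0$.

**A2** $E(\varepsilon_k|\mathcal G_k)=0$ and $E\|\varepsilon_k\|^2<\infty$.

**A3** $\|g(x)\|^2+E(\|\varepsilon_k\|^2|\mathcal G_k)\le c(1+\|x-x^*\|^2)$ for all $x$.

**A4** $(x_k-x^*)^TE(d_k|\mathcal G_k)\le-c_1\|x_k-x^*\|$.

**A5** $\|d_k\|\le c_2\|G_k\|$.

**Theorem 2.1.** ([14, Theorem 3.2 and Corollary 3.1]) *Use rule (3.1) below with $r=1$ and $m\ge2$. Then $x_k\to x^*$ a.s. if $G_k^Td_k<0$ and A2–A5 hold, or if $d_k=-G_k$ and A1–A3 hold.*

The restriction $m\ge2$ is implicit in [14, (3.27)]. For $m=1$ the steps are a.s. summable.

### 2.2. Martingale Tools

We use three standard results.

* *Robbins–Siegmund theorem* [20]. Let $V_k,u_k,v_k$ be finite, nonnegative and adapted to $(\mathcal G_k)$, with $E(V_{k+1}|\mathcal G_k)\le V_k+u_k(1+V_k)-v_k$. Then, a.s. on $\{\sum u_k<\infty\}$, the sequence $V_k$ has a finite limit and $\sum v_k<\infty$.
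* *Freedman's inequality* [6]. Let a martingale start at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. Its absolute value reaches $Kb$ with probability at most $2(ev/(Kb^2))^K$.
* *Lévy's Borel–Cantelli lemma.* Events $\Omega_k\in\mathcal F_{k+1}$ occur infinitely often exactly on $\{\sum_kP(\Omega_k|\mathcal F_k)=\infty\}$, up to a null set.

We also use the elementary bound

$$\sum_{k\ge1}\min\{1,(tk^{-\zeta})^q\}\le C(1+t^{1/\zeta}),\qquad t\ge0,\quad q\zeta>1.\tag{2.1}$$

Define the window $W_N(\lambda)=\{N,\dots,N+\lfloor N^\lambda\rfloor-1\}$. The next lemma is a martingale version of Chow's law for delayed sums [3].

**Lemma 2.1.** *Let $0<\lambda\le1$ and $\lambda/2<\zeta\le1$, and let $h\ge0$ be an integer. Let $Y_k$ be $\mathcal F_{k+1}$-measurable random vectors with $P(\|Y_k\|>t\,|\,\mathcal F_{k-h})\le P(T>t)$ for all $t$, where $T\ge0$ and $ET^{1/\zeta}<\infty$. Then a.s. the sums of $Y_k-E(Y_k|\mathcal F_{k-h})$ over subintervals of $W_N(\lambda)$ are $o(N^\zeta)$, uniformly in the subinterval.*

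*Proof.* We may take $Y_k$ scalar. Fix $\epsilon\in(0,1)$ and let $Y_k'$ be $Y_k$ clipped to $[-\epsilon k^\zeta,\epsilon k^\zeta]$. By the Borel–Cantelli lemma, $Y_k'=Y_k$ eventually. The two conditional means differ by at most $E(T-\epsilon k^\zeta)^+=o(k^{\zeta-1})$, which contributes $o(N^\zeta)$ on a window. It remains to treat $D_k=Y_k'-E(Y_k'|\mathcal F_{k-h})$. These are martingale differences along each residue class modulo $h+1$.

If $\zeta>1/2$, then $\sum k^{-2\zeta}ED_k^2<\infty$ by (2.1). Hence $\sum k^{-\zeta}D_k$ converges a.s., and Kronecker's lemma gives $\sum_{k\le N}D_k=o(N^\zeta)$.

If $\zeta\le1/2$, then $ET^2<\infty$. Apply Freedman's inequality to each residue class in $W_N(\lambda)$, with $b=4\epsilon N^\zeta$, $v=N^\lambda ET^2$ and $K=2/(2\zeta-\lambda)$. The resulting probabilities are $O(N^{-2})$. Thus eventually all the sums are at most $8(h+1)K\epsilon N^\zeta$ in absolute value. Let $\epsilon\to0$ along a sequence. □

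For $\lambda=\zeta=1$, summation over dyadic windows gives $\sum_{k\le N}(Y_k-E(Y_k|\mathcal F_{k-h}))=o(N)$.

## 3. Stochastic Approximation with Heavy Tails and Shared Samples

### 3.1. The Step Size Selection Rule and the Algorithm

Let $Z,Z_0,Z_1,\dots$ be i.i.d. samples and let $(\mathcal F_k)$ be a filtration with $Z_k$ independent of $\mathcal F_k$. Both $Z_k$ and $d_k$ are $\mathcal F_{k+1}$-measurable. The observed value is $F_k=F(x_k,Z_k)$. Let $\mathcal F_k\subset\mathcal G_k\subset\mathcal F_{k+1}$, with $F_k$ measurable with respect to $\mathcal G_k$. All functions below are measurable and finite.

Fix integers $1\le r<m$ and constants $\theta\in(0,1)$, $a>0$, $A\ge0$, $1/2<\alpha\le1$. For $k\ge m$, let $F_k^{\min}$ be the smallest and $F_k^{(r)}$ the $r$th largest of $F_{k-1},\dots,F_{k-m}$. Set

$$a_k=\begin{cases}a\theta^{s_k},&F_k<F_k^{\min}\quad\text{(geometric step)},\\ 0,&F_k>F_k^{(r)}\quad\text{(blocked step)},\\ \gamma_k:=a(t_k+1+A)^{-\alpha},&\text{otherwise}\quad\text{(harmonic step)}.\end{cases}\tag{3.1}$$

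Let $J_k$ and $I_k$ indicate geometric and harmonic steps, respectively. The counters are $s_k=\sum_{i<k}J_i$ and $t_k=\sum_{i<k}I_i$. Including the current step in the counters would affect none of the results. The types of the first $m$ steps may be chosen by any rule based on the values observed so far.

**Algorithm 3.1.**

*Step 0.* Fix the parameters and $x_0\in\mathbb R^n$, and put $k=0$.

*Step 1.* Observe $F_k$ and obtain $d_k$.

*Step 2.* Determine $a_k$ from (3.1).

*Step 3.* Apply (1.2), increase $k$ by one and return to Step 1.

We make the following assumptions.

**B1** There are a function $\Lambda$ and a constant $\kappa\ge0$ such that

$$|F(x,z)-F(y,z)|\le\Lambda(z)(1+\|x\|+\|y\|)\|x-y\|,$$

$$\lim_{\delta\to0}\ \sup_{x\in\mathbb R^n,\,v\in\mathbb R}P\big(|F(x,Z)-v|\le\delta(1+\|x\|)^{-\kappa}\big)=0.$$

**B2** There are $c>0$, $q\in(1/\alpha,2]$, a nondecreasing function $\ell\ge0$ and a function $\rho\ge1$ such that

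$$E(\|d_k\|^q|\mathcal G_k)\le c\,(1+\|x_k\|+\ell(F_k))^q,\qquad \ell(F(x,z))\le\rho(z)(1+\|x\|).$$

**B3** There are a point $x^*$ and a function $\phi(x,z)\ge0$, continuous in $x$, such that $\phi(x,Z)>0$ a.s. for each $x\ne x^*$, and

$$(x_k-x^*)^TE(d_k|\mathcal G_k)\le-\phi(x_k,Z_k).$$

Assumption B2 allows $d_k$ to be large when $F_k$ is large. It makes the conditional mean in B3 well defined even when $d_k$ is not integrable. For $\zeta>0$, our tail condition is

$$\mathrm T(\zeta):\qquad\sum_kP(\rho(Z)>k^\zeta)^{r+1}<\infty.$$

Let $S_k$ be the $(r+1)$th largest of $\rho(Z_{k-m}),\dots,\rho(Z_k)$. It is independent of $\mathcal F_{k-m}$, and

$$P(\rho(Z)>t)^{r+1}\le P(S_k>t)\le\binom{m+1}{r+1}P(\rho(Z)>t)^{r+1}.$$

Thus $\mathrm T(\zeta)$ is equivalent to $ES_m^{1/\zeta}<\infty$. In particular, $\mathrm T(\alpha)$ gives $ES_m<\infty$. For any event $\Omega'$ and any $t>0$,

$$E(S_k1_{\Omega'}|\mathcal F_{k-m})\le tP(\Omega'|\mathcal F_{k-m})+E(S_m1_{\{S_m>t\}}).\tag{3.2}$$

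### 3.2. Analysis of the Step Sizes

We first control the three types of step without assuming bounded iterates. Constants $C$, and the meaning of "large $k$", may depend on the sample path unless stated otherwise. Put

$$X_k=1+\max_{k-m\le i\le k}\|x_i\|,\qquad \Delta_k=\max_{k-m\le i\le k}\|x_i-x_{k-m}\|,$$

$$\sigma_k=1+\|x_k\|+\ell(F_k),\qquad \eta_k=\|d_k\|/\sigma_k,\qquad b_k=a_k\sigma_k/X_k.$$

Then $E(\eta_k^q|\mathcal G_k)\le c$ and $\|x_{k+1}-x_k\|=b_k\eta_kX_k$. The running maximum of $1+\|x_k\|$ grows by a factor of at most $1+b_k\eta_k$ at step $k$. Hence

$$\log X_N\le C+\sum_{m\le k<N}\log(1+b_k\eta_k).\tag{3.3}$$

**Lemma 3.1.** *Under B2 and $\mathrm T(\alpha)$, the following hold a.s.*

*(a) If step $k\ge m$ is not blocked, then $\sigma_k\le2S_kX_k$.*

*(b) At geometric steps, $b_k(1+\eta_k)\le C\theta^{s_k/2}$.*

*(c) $\log X_k=o(k)$.*

*Proof.* (a) At least $r+1$ indices $i\in[k-m,k]$ satisfy $F_i\ge F_k$, and at most $r$ satisfy $\rho(Z_i)>S_k$. So for some $i$ we have $\ell(F_k)\le\ell(F_i)\le S_kX_k$.

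(b) The terms of the series in $\mathrm T(\alpha)$ are nonincreasing, so $P(\rho(Z)>k)=O(k^{-1/(r+1)})$. Hence $E\rho(Z)^\nu<\infty$ for $\nu=1/(r+2)$. Put $Y_k=\sigma_k/(1+\|x_k\|)\le2\rho(Z_k)$. Given $\mathcal F_k$, the variable $Y_k$ is a nondecreasing function of $F_k$, and $J_k$ is a nonincreasing one. Chebyshev's association inequality gives

$$E(J_kY_k^\nu|\mathcal F_k)\le E(J_k|\mathcal F_k)\,E(2\rho(Z))^\nu.$$

Conditioning first on $\mathcal G_k$ and then on $\mathcal F_k$, we obtain, with a deterministic $C$,

$$E\sum_{k\ge m}J_k\big[\theta^{s_k/2}Y_k(1+\eta_k)\big]^\nu\le C\,E\sum_kJ_k\theta^{\nu s_k/2}\le C\sum_{s\ge0}\theta^{\nu s/2}<\infty.$$

The terms of the first sum are therefore a.s. bounded. Since $b_k\le a\theta^{s_k}Y_k$ at geometric steps, (b) follows.

(c) By (a) and $\log(1+t)\le\sqrt t$, the $k$th term in (3.3) is at most $\sqrt{a_k}(S_k+\eta_k)$. We have $ES_m<\infty$ and $P(\eta_k>t|\mathcal F_k)\le ct^{-q}$ with $q>1$. So Lemma 2.1 gives $\sum_{k\le N}(S_k+\eta_k)=O(N)$. Finally, $a_k\to0$, because each value of each counter is used for at most one step. □

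For $y\in\mathbb R^n$, apply (3.1) to the values $F(y,Z_{k-m}),\dots,F(y,Z_k)$, and let $\chi_k(y)$ indicate that the result is harmonic. We call the type obtained for $y=x_{k-m}$ the *frozen type* of step $k$. Under B1, given $\mathcal F_{k-m}$, these values are i.i.d. without atoms. By the rank computation of [14, Lemma 3.1], the frozen type is geometric with conditional probability $1/(m+1)$, and harmonic with conditional probability

$$\pi_0=\frac{m-r}{m+1}.$$

Let $\Gamma_k(\delta)$ be the event that $\Lambda(Z_i)\le1/\delta$ for $k-m\le i\le k$ and

$$|F(x_{k-m},Z_k)-F(x_{k-m},Z_{k-j})|>\delta(1+\|x_{k-m}\|)^{-\kappa},\qquad1\le j\le m.$$

By B1, $P(\Gamma_k(\delta)^c|\mathcal F_{k-m})\le\omega(\delta)$, where $\omega$ is deterministic and $\omega(\delta)\to0$ as $\delta\to0$. On $\Gamma_k(\delta)$, each $F_i$ with $k-m\le i\le k$ differs from $F(x_{k-m},Z_i)$ by at most $2X_k\Delta_k/\delta$. The type depends only on the signs of the differences $F_k-F_{k-j}$. Therefore

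$$\Gamma_k(\delta)\ \text{ and }\ 4X_k^{1+\kappa}\Delta_k\le\delta^2\quad\Longrightarrow\quad\text{step $k$ has its frozen type.}\tag{3.4}$$

**Lemma 3.2.** *Assume B1, B2 and $\mathrm T(\alpha)$. Let $0<\lambda\le1$ and $c_0=\pi_0/(10(m+1))$. Almost surely on the event $\{\log X_k=o(k^\lambda)\}$, every window $W_N(\lambda)$ with $N$ large contains at least $c_0N^\lambda$ harmonic steps.*

*Proof.* Fix $\delta$ with $\omega(\delta)\le\pi_0/2$. Call $k$ *good* if $\Gamma_k(\delta)$ occurs and the frozen type is harmonic. Split the window into two halves. By Lemma 2.1 with $\zeta=\lambda$, for large $N$ each half contains at least $\pi_0N^\lambda/5$ intervals $[k-m,k]$ with $k$ good. Each index lies in at most $m+1$ of these intervals.

Every such interval contains a step that is not blocked. Otherwise $\Delta_k=0$, and step $k$ would be harmonic by (3.4). So the first half contains at least $2c_0N^\lambda$ steps that are not blocked. If $c_0N^\lambda$ of them are harmonic, we are done.

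Otherwise $s_k\ge c_0N^\lambda$ throughout the second half. Consider an interval $[k-m,k]$ there with $k$ good. If none of its first $m$ steps is harmonic, Lemma 3.1(b) gives

$$X_k^{1+\kappa}\Delta_k\le\theta^{c_0N^\lambda/2}\exp(o(N^\lambda))\to0,$$

and step $k$ is harmonic by (3.4). Thus each of these intervals contains a harmonic step, and the second half contains at least $2c_0N^\lambda$ of them. □

By Lemma 3.1(c), Lemma 3.2 applies with $\lambda=1$. So there is a deterministic $C_0$ such that a.s., for large $k$,

$$a(k+1+A)^{-\alpha}\le\gamma_k\le C_0k^{-\alpha}.\tag{3.5}$$

**Lemma 3.3.** *Assume B1, B2 and $\mathrm T(\alpha)$. Almost surely, $\sum b_k^q<\infty$, $b_k\eta_k\to0$, and $X_k\le2(1+\|x_k\|)$ for large $k$. Almost surely on the event that $\{x_k\}$ is bounded,*

$$\Delta_k\to0,\qquad t_k/k\to\pi_0,\qquad s_k/k\to1/(m+1).$$

*Proof.* The sum of $b_k$ over geometric steps is finite by Lemma 3.1(b). At late harmonic steps, $b_k\le2C_0k^{-\alpha}S_k$. By (2.1), $\sum\min\{1,(k^{-\alpha}S_k)^q\}$ has finite mean. Hence $\sum b_k^q<\infty$. Since $P(b_k\eta_k>\epsilon|\mathcal G_k)\le c\epsilon^{-q}b_k^q$, Lévy's lemma gives $b_k\eta_k\to0$.

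We have $X_i\le\max\{X_{k-m},X_k\}$ for $k-m\le i\le k$. So for large $k$,

$$X_k-(1+\|x_k\|)\le\tfrac14\max\{X_{k-m},X_k\}.$$

If $X_k>2(1+\|x_k\|)$, this forces $X_{k-m}>2X_k\ge2(1+\|x_{k-m}\|)$. The same argument then applies at $k-m$, and so on down to a fixed initial range. It yields $X_k\le C2^{-k/m}$, which is impossible for large $k$ because $X_k\ge1$.

If $\{x_k\}$ is bounded, then $\Delta_k\to0$. By (3.4), a late step can differ from its frozen type only on $\Gamma_k(\delta)^c$. By Lemma 2.1, such indices have upper density at most $\omega(\delta)$, and the frozen types have the stated frequencies. Let $\delta\to0$ along a sequence. □

### 3.3. Convergence with a General Descent Direction

**Theorem 3.1.** *Assume B1–B3 and $\mathrm T(\alpha)$. For every $x_0$, the sequence generated by Algorithm 3.1 converges to $x^*$ a.s.*

*Proof.* As in [17], we use $V_k=\|x_k-x^*\|^q$. The gradient of $\|x\|^q$ is Hölder continuous with exponent $q-1$, so

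$$\|x+y\|^q\le\|x\|^q+q\|x\|^{q-2}x^Ty+C_q\|y\|^q,$$

where the middle term is zero for $x=0$. Put $\Pi_k=-(x_k-x^*)^TE(d_k|\mathcal G_k)\ge\phi(x_k,Z_k)$. With a deterministic $C$,

$$E(V_{k+1}|\mathcal G_k)\le V_k+C\Big(\frac{a_k\sigma_k}{1+\|x_k\|}\Big)^q(1+V_k)-qa_k\|x_k-x^*\|^{q-2}\Pi_k.$$

The coefficients of $1+V_k$ are a.s. summable by Lemma 3.3. By the Robbins–Siegmund theorem, $V_k$ converges and the last terms are summable.

Let $\mathcal K=\{x:1/j\le\|x-x^*\|\le j\}$ for an integer $j\ge1$. There is $\epsilon>0$ such that $P(\phi(x,Z)\le\epsilon)\le\pi_0/2$ for all $x\in\mathcal K$. Otherwise compactness and Fatou's lemma would give a point $x\in\mathcal K$ with $P(\phi(x,Z)=0)\ge\pi_0/2$. By Lemma 2.1, the indices with $x_k\in\mathcal K$ and $\phi(x_k,Z_k)\le\epsilon$ have upper density at most $\pi_0/2$.

If $\lim V_k>0$, the iterates eventually stay in one of these sets $\mathcal K$, and $\sum a_k\Pi_k<\infty$. But harmonic steps have density $\pi_0$. So $a_k\Pi_k\ge\epsilon a(k+1+A)^{-\alpha}$ on a set of lower density at least $\pi_0/2$, and the series diverges. Hence $V_k\to0$ a.s. □

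**Remark 3.1.** Theorem 2.1 is the case $r=1$, $F(x,z)=f(x)+z$, $q=2$, $\ell=0$, $\rho=1$. Here B1 follows from A3 and the uniform continuity of the distribution function of $\xi_k$. Assumption B2 follows from A3 and A5. Assumption B3 holds with $\phi=c_1\|x-x^*\|$ under A4, and with $\phi=(x-x^*)^Tg(x)$ in the gradient case.

### 3.4. Convergence with the Gradient Direction and Shared Samples

We now drop B3 and let one sample supply both observations.

**B4** Each $F(\cdot,z)$ is nonnegative and has an $L$-Lipschitz gradient $G(\cdot,z)$, and $d_k=-G(x_k,Z_k)$.

**B5** For some $\mu>0$, $P(x^TG(x,Z)<\mu\|x\|^2)\to0$ as $\|x\|\to\infty$.

For example, B5 holds when a ridge penalty is added to a nonnegative loss that is convex or Lipschitz in $x$.

Write $R=\sqrt F$. Under B4, the inequality $0\le F(x-G/L,z)\le F(x,z)-\|G\|^2/(2L)$ gives $\|G\|\le\sqrt{2L}\,R$. It follows that $R(\cdot,z)$ is $\sqrt L$-Lipschitz. Thus B2 holds with

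$$q=2,\qquad\ell(v)=\sqrt{\max\{v,0\}},\qquad\rho(z)=1+\sqrt L+R(0,z),$$

and $\eta_k\le\sqrt{2L}$. Whenever B4 is assumed, $\mathrm T(\zeta)$ refers to this $\rho$. The first condition in B1 also follows from B4.

Remove the smallest and the $r$ largest of $F(x,Z_0),\dots,F(x,Z_m)$, and let $\bar F(x)$ be the average of the remaining $m-r$ values. Define the *trimmed objective*

$$\Psi(x)=E\big[\bar F(x)-\bar F(0)\big].\tag{3.6}$$

**Lemma 3.4.** *Under B1, B4 and $\mathrm T(\alpha)$, the function $\Psi$ is finite and continuously differentiable, and $\pi_0\nabla\Psi(x)=E[\chi_m(x)G(x,Z_m)]$.*

*Proof.* The order statistics of the $R(x,Z_i)$ are $\sqrt L$-Lipschitz in $x$, and the retained ones are at most $S_m(1+\|x\|)$. So on each ball, the Lipschitz constant of $\bar F$ and the norm of $\chi_m(x)G(x,Z_m)$ are at most a deterministic multiple of the integrable variable $S_m$.

At a fixed $x$ there are a.s. no ties, so the retained indices do not change near $x$. There $\nabla\bar F$ is the average of the retained gradients. Dominated convergence and exchangeability give the formula, and dominated convergence also gives continuity of its right side. □

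**Lemma 3.5.** *Under B1, B4, B5 and $\mathrm T(\alpha)$, the sequence $\{x_k\}$ is a.s. bounded.*

*Proof.* By (3.3), (3.5), Lemma 3.1 and $\sum_{k\le N}S_k=O(N)$,

$$\log X_N\le C+C\sum_{k<N}k^{-\alpha}S_k=O(N^{1-\alpha}\log N)=o(N^\alpha).$$

So Lemma 3.2 applies with $\lambda=\alpha$. For large $N$, the sum of $\mu\gamma_kI_k$ over $W_N(\alpha)$ is therefore at least $\mu c_0a/3$.

For $K\ge1$, let $Q_k$ indicate the event that $\|x_k\|\ge K$ and $x_k^TG(x_k,Z_k)<\mu\|x_k\|^2$. For $V_k=\log(1+\|x_k\|^2)$, concavity of the logarithm gives

$$V_{k+1}-V_k\le\frac{2a_kx_k^Td_k+a_k^2\|d_k\|^2}{1+\|x_k\|^2}.$$

The quadratic terms are summable by Lemma 3.3. The linear terms at geometric steps are absolutely summable by Lemmas 3.1(b) and 3.3. At late harmonic steps, $\|d_k\|\le4\sqrt{2L}\,S_k(1+\|x_k\|)$. Hence, for large $k$ with $\|x_k\|\ge K$,

$$V_{k+1}-V_k\le\gamma_k(C_1S_kQ_k-\mu I_k)+u_k,\tag{3.7}$$

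where $u_k\ge0$ is summable and $C_1=16\sqrt{2L}+\mu$.

Choose $\epsilon>0$ with $2C_0C_1\epsilon\le\min\{1,\mu c_0a/3\}$. By B5 and (3.2), we can fix $K$ so that $E(S_kQ_k|\mathcal F_{k-m})\le\epsilon$ for all $k$. By Lemma 2.1 with $\lambda=\zeta=\alpha$, the sum of $C_1\gamma_kS_kQ_k$ over $W_N(\alpha)$ is eventually at most $2C_0C_1\epsilon$.

Any late interval splits into successive complete windows and one incomplete window. The first term on the right of (3.7) has sum at most $0$ on each complete window and at most $1$ on the last one. Thus $V_k$ increases by at most $2$ during any late stay in $\{\|x\|\ge K\}$. By Lemma 3.3, a late entry into this set has norm at most $2K$. Boundedness follows. □

Rates require one more assumption, on a closed ball $\mathcal B$.

**B6** There is $c>0$ such that $(1+v)P(|R(x,Z)-v|\le\delta)\le c\sqrt\delta$ for all $x\in\mathcal B$, $v\ge0$ and $0<\delta\le1$.

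**Lemma 3.6.** *Let $0\le\beta<\alpha/2$ and let $\mathcal B$ be a closed ball. Assume B1, B4 and $\mathrm T(\alpha-\beta)$, and also B6 if $\beta>0$. Almost surely on the event that $x_k\in\mathcal B$ eventually, $\Delta_k=o(k^{-\beta})$ and*

$$x_{N+j}=x_N-\pi_0\sum_{k=N}^{N+j-1}\gamma_k\nabla\Psi(x_{k-m})+o(N^{-\beta}),\tag{3.8}$$

*uniformly for $0\le j\le N^\alpha$.*

*Proof.* Put $\zeta=\alpha-\beta$. By the Borel–Cantelli lemma, $S_k=o(k^\zeta)$. On the stated event, geometric steps are exponentially small in $k$, by Lemmas 3.1(b) and 3.3. So there is a deterministic $C_2$ such that, on this event and for large $k$,

$$2\sqrt L\,\Delta_k\le\delta_k:=\min\Big\{1,\ C_2k^{-\alpha}\sum_{j=1}^mS_{k-j}\Big\}=o(k^{-\beta}).$$

Let $y_k$ be the projection of $x_{k-m}$ onto $\mathcal B$, and put $Y_k=\chi_k(y_k)G(y_k,Z_k)$. Then $\|Y_k\|$ is at most a deterministic multiple of $S_k$, and $E(Y_k|\mathcal F_{k-m})=\pi_0\nabla\Psi(y_k)$. By Lemma 2.1, the sums of $Y_k-\pi_0\nabla\Psi(y_k)$ over subintervals of $W_N(\alpha)$ are $o(N^\zeta)$.

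On our event, $y_k=x_{k-m}$ eventually. If $I_k\ne\chi_k(y_k)$, one of the two indicators equals $1$. In either case $R(y_k,Z_k)\le CS_k$, using Lemma 3.1(a) when $I_k=1$. Hence, for large $k$,

$$\|I_kG(x_k,Z_k)-Y_k\|\le L\Delta_k+CD_k,\qquad D_k=\min\{S_k,R(y_k,Z_k)\}\,|I_k-\chi_k(y_k)|.$$

The sum of $\Delta_k$ over $W_N(\alpha)$ is $o(N^\zeta)$. We show the same for $D_k$.

Let $\beta=0$. For fixed $\delta$, (3.4) gives $D_k\le S_k1_{\Gamma_k(\delta)^c}$ eventually. By (3.2), the conditional mean of this bound given $\mathcal F_{k-m}$ tends to zero with $\delta$, uniformly in $k$. Apply Lemma 2.1 and let $\delta\to0$.

Let $\beta>0$. For large $k$, the two indicators can differ only if

$$|R(y_k,Z_k)-R(y_k,Z_{k-j})|\le\delta_k\quad\text{for some }1\le j\le m.$$

Let $U_k$ be $\min\{S_k,R(y_k,Z_k)\}$ times the indicator of this event. The quantities $y_k$, $\delta_k$ and $R(y_k,Z_{k-j})$ are $\mathcal F_k$-measurable, so B6 gives $E(U_k|\mathcal F_k)\le mc\sqrt{\delta_k}$. Since $\delta_k$ is independent of $\mathcal F_{k-2m}$, we get $E(U_k|\mathcal F_{k-2m})=O(k^{-\alpha/2})$. By Lemma 2.1 with $h=2m$, the sum of $U_k$ over $W_N(\alpha)$ is $O(N^{\alpha/2})+o(N^\zeta)=o(N^\zeta)$.

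In both cases the partial sums of $I_kG(x_k,Z_k)-\pi_0\nabla\Psi(x_{k-m})$ in $W_N(\alpha)$ are $o(N^\zeta)$. The $\gamma_k$ are nonincreasing and $O(k^{-\alpha})$, so summation by parts gives (3.8). □

The remaining arguments are pathwise and follow the approach of Kushner and Clark [13] and Chen [2]. Fix a path on which (3.8) holds. Choose $\epsilon_N\to0$ so slowly that $\epsilon_NN^\alpha\to\infty$ and the error in (3.8) is $o(\epsilon_NN^{-\beta})$. Starting from a large $N_0$, put

$$N_{i+1}=N_i+\lfloor\epsilon_{N_i}N_i^\alpha\rfloor,\qquad w_i=x_{N_i},\qquad\tau_i=\pi_0\sum_{N_i\le k<N_{i+1}}\gamma_k.\tag{3.9}$$

By Lemma 3.3, $\tau_i\sim a\pi_0^{1-\alpha}\epsilon_{N_i}$. Thus $\tau_i\to0$, $\sum\tau_i=\infty$, and the error in (3.8) on the $i$th block is $o(\tau_iN_i^{-\beta})$.

**Theorem 3.2.** *Assume B1, B4, B5 and $\mathrm T(\alpha)$, and suppose that $\{\Psi(x):\nabla\Psi(x)=0\}$ has empty interior. For every $x_0$, almost surely, $\{x_k\}$ is bounded, $\Psi(x_k)$ converges and $\nabla\Psi(x_k)\to0$. If the stationary points of $\Psi$ are isolated, $x_k$ converges to one of them. Without B5, the conclusions hold a.s. on the event that $\{x_k\}$ is bounded.*

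*Proof.* Use Lemma 3.5, and Lemma 3.6 with $\beta=0$ and balls of integer radius. On the $i$th block, $\|x_k-w_i\|=O(\tau_i)$. Uniform continuity of $\nabla\Psi$ on balls gives

$$w_{i+1}=w_i-\tau_i\big(\nabla\Psi(w_i)+o(1)\big),\qquad\Psi(w_{i+1})-\Psi(w_i)=-\tau_i\big(\|\nabla\Psi(w_i)\|^2+o(1)\big).$$

Suppose that $\Psi(w_i)$ does not converge. Choose a noncritical value $v$ strictly between its lower and upper limits. For infinitely many $i$ we have $\Psi(w_i)\le v<\Psi(w_{i+1})$. Along these indices, $\Psi(w_i)\to v$ and $\nabla\Psi(w_i)\to0$. By compactness $v$ is critical, a contradiction.

Suppose next that a limit point $w$ has $\nabla\Psi(w)\ne0$. There are $\epsilon,c'>0$ such that every late $w_i$ within distance $2\epsilon$ of $w$ satisfies

$$\Psi(w_i)-\Psi(w_{i+1})\ge c'\max\{\tau_i,\|w_{i+1}-w_i\|\}.$$

Since $\sum\tau_i=\infty$, each late visit within distance $\epsilon$ of $w$ is followed by an exit from the ball of radius $2\epsilon$. During this passage $\Psi$ decreases by at least $c'\epsilon$, contradicting its convergence.

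So all limit points are stationary. They form a connected set because $x_{k+1}-x_k\to0$, which proves the assertion about isolated points. □

**Remark 3.2.** Suppose that the law of $F(x,Z)-f(x)$ does not depend on $x$, or that $r=1$ and this law is symmetric about zero for every $x$. Then $\bar F(x)-f(x)$ and $\bar F(0)-f(0)$ have equal means after clipping to $[-K,K]$. Their difference is integrable, so letting $K\to\infty$ gives $\Psi=f-f(0)$. In these cases Theorem 3.2 concerns the stationary points of $f$ itself.

**Theorem 3.3.** *Let $0<\beta<\alpha/2$, and assume B1, B4 and $\mathrm T(\alpha-\beta)$. Suppose that B6 holds on a ball centred at $\bar x$, and that*

$$\nabla\Psi(x)=H(x-\bar x)+o(\|x-\bar x\|)$$

*with $H$ symmetric and positive definite. If $\alpha=1$, assume also that $\beta<a\lambda_{\min}(H)$. Then $\|x_k-\bar x\|=o(k^{-\beta})$ a.s. on the event $\{x_k\to\bar x\}$.*

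*Proof.* Use the blocks (3.9) and coordinates centred at $\bar x$. Let $M_i=\max_{N_i\le k\le N_{i+1}}\|x_k-w_i\|$. On the $i$th block, $\|x_{k-m}-w_i\|\le M_i+o(N_i^{-\beta})$. So (3.8) gives

$$M_i\le C\tau_i(\|w_i\|+M_i)+o(\tau_iN_i^{-\beta}),$$

and hence $M_i=o(\|w_i\|+N_i^{-\beta})$. A second use of (3.8) yields

$$w_{i+1}=w_i-\tau_iHw_i+\tau_i\,o(\|w_i\|+N_i^{-\beta}).$$

The ratio $(N_{i+1}/N_i)^\beta$ equals $1+o(\tau_i)$ if $\alpha<1$, and $1+\beta\tau_i/a+o(\tau_i)$ if $\alpha=1$. Therefore $u_i=N_i^\beta\|w_i\|$ satisfies $u_{i+1}\le(1-c'\tau_i)u_i+o(\tau_i)$ for some $c'>0$. Since $\sum\tau_i=\infty$, we get $u_i\to0$. The bound on $M_i$ covers the intermediate iterates. □

### 3.5. Necessity of the Tail Condition

We say that the loss is of *quadratic type* if the following holds.

**B7** There is $c>0$ such that $R(0,z)\le c(1+\|G(0,z)\|)$ for all $z$.

**Theorem 3.4.** *Assume B4 and B7, let $0\le\beta<\alpha$, and suppose that $\mathrm T(\alpha-\beta)$ fails. Then $\limsup_kk^\beta\|x_{k+1}-x_k\|=\infty$ a.s. on the event that $\{x_k\}$ is bounded.*

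*Proof.* Put $\zeta=\alpha-\beta$, fix an integer $K\ge1$, and choose $b$ with $P(\rho(Z)\le b)>0$. For positive multiples $k$ of $m+r+1$, let $\Omega_k$ be the event that

* $\rho(Z_i)\le b$ for $k-r-m\le i<k-r$;
* $\rho(Z_i)>Kk^\zeta$ for $k-r\le i\le k$;
* $F(x_{k-r},Z_k)\le F(x_{k-r},Z_i)$ for $k-r\le i<k$.

By exchangeability of the last $r+1$ samples given $\mathcal F_{k-r}$,

$$P(\Omega_k|\mathcal F_{k-r-m})\ge\frac{P(\rho(Z)\le b)^m}{r+1}\,P(\rho(Z)>Kk^\zeta)^{r+1}.$$

The right side is nonincreasing in $k$, and it is not summable because $ES_m^{1/\zeta}=\infty$. By Lévy's lemma, $\Omega_k$ occurs infinitely often a.s.

On a bounded path, $|\sqrt{F_i}-\rho(Z_i)|$ is bounded. So when $\Omega_k$ occurs and $k$ is large, the last $r+1$ observed values exceed the preceding $m$. Each of the steps $k-r,\dots,k-1$ has fewer than $r$ large values among its $m$ predecessors, and is blocked. Thus $x_{k-r}=\dots=x_k$. Step $k$ has $r$ predecessors with values at least $F_k$ and $m-r\ge1$ with smaller values, so it is harmonic.

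By B4 and B7, $\|d_k\|\ge Kk^\zeta/c-C$. Since $\gamma_k\ge a(k+1+A)^{-\alpha}$ always, the upper limit in the statement is at least $aK/c$. Let $K\to\infty$. □

Lemma 3.5 and the case $\beta=0$ give a dichotomy.

**Corollary 3.1.** *Assume B1, B4, B5 and B7. The iterates are a.s. bounded if $\mathrm T(\alpha)$ holds, and a.s. unbounded otherwise.*

## 4. Examples

### 4.1. A problem with a shifted limit

Take $n=1$, $m=2$, $r=1$ and

$$F(x,z)=x^2+z\big(1+(x-1)^2\big),$$

where $Z$ has density $2z$ on $[0,1]$. Assumptions B1, B4, B5 and $\mathrm T(\alpha)$ hold. The function $f(x)=EF(x,Z)$ is strongly convex, and the sampled gradient is unbiased given the past. Since $EZ=2/3$, the minimizer of $f$ is $2/5$.

The median of three samples has mean $\int_0^112z^4(1-z^2)\,dz=24/35$. Thus $\Psi(x)=x^2+\frac{24}{35}(x-1)^2$ up to a constant, and Theorem 3.2 gives

$$x_k\to\frac{24}{59}\ne\frac25\quad\text{a.s.}$$

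So the conditioning on $\mathcal G_k$ in B3 cannot be replaced by conditioning on $\mathcal F_k$.

### 4.2. Linear regression

Let $Z=(u,e)$, with predictor $u\in\mathbb R^n$ and response $u^Tx^*+e$. Use the loss $F(x,Z)=(u^T(x-x^*)-e)^2$ and its negative sample gradient as the direction. Assume that:

* $\|u\|$ lies between two positive constants, and $\Sigma=Euu^T$ is positive definite;
* $e$ is independent of $u$ and has an even, continuously differentiable density $p$ with $p'(t)<0$ for $t>0$.

No moment of $e$ is assumed, so the expected loss may be infinite.

**Corollary 4.1.** *Let $1/2<\alpha<1$ and $0\le\beta<\alpha/2$, or let $\alpha=1$ and $\beta=0$. For every $x_0$, the event $\{k^\beta(x_k-x^*)\to0\}$ has probability one if*

$$\sum_kP(|e|>k^{\alpha-\beta})^{r+1}<\infty,\tag{4.1}$$

*and probability zero otherwise.*

*Proof.* Assumptions B4 and B7 are immediate. Since $\rho(Z)-|e|$ is bounded, (4.1) is equivalent to $\mathrm T(\alpha-\beta)$. If it fails, Theorem 3.4 gives the claim. Suppose that it holds.

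Write $v=u^T(x-x^*)$. The variable $R(x,Z)=|v-e|$ has density

$$p_x(t)=E[p(t-v)+p(t+v)]\le2p(0),\qquad t\ge0.$$

This gives B1. Since $tp(t)\le1/2$ for $t\ge0$, the function $(1+t)p_x(t)$ is uniformly bounded for $x$ in a ball, which gives B6.

Take $\mathcal G_k=\mathcal F_k\vee\sigma(F_k)$. We have

$$E\big(G(x,Z)\,\big|\,R(x,Z)=t\big)=\frac{2t\,E\big[u\,(p(t-v)-p(t+v))\big]}{p_x(t)}.\tag{4.2}$$

For $t>0$ and $v\ne0$, the product $v(p(t-v)-p(t+v))$ is positive. So the inner product of (4.2) with $x-x^*$ is continuous in $(x,t)$, nonnegative, and positive when $t>0$ and $x\ne x^*$. Its value at $t=R(x,z)$ serves as $\phi(x,z)$ in B3. Theorem 3.1 gives $x_k\to x^*$ a.s.

For $\beta>0$ it remains to verify the expansion in Theorem 3.3. Let $\Phi_x$ be the distribution function of $R(x,Z)$, and put $\psi(s)=\sum_{j=1}^{m-r}\binom mjs^j(1-s)^{m-j}$. Lemma 3.4 and (4.2) give

$$\pi_0\nabla\Psi(x)=-2\int_0^\infty\psi(\Phi_x(t))\,t\;E\Big[uv\int_{-1}^1p'(t+sv)\,ds\Big]dt.$$

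We have $\int_{\mathbb R}(1+|t|)|p'(t)|\,dt=2p(0)+1$, and translations are continuous in this weighted $L^1$ space. As $x\to x^*$, we have $v\to0$ uniformly in $u$ and $\Phi_x\to\Phi_{x^*}$ pointwise. The expansion therefore holds at $\bar x=x^*$, with the positive definite matrix

$$H=\frac4{\pi_0}\,\Sigma\int_0^\infty\psi(\Phi_{x^*}(t))\,t\,|p'(t)|\,dt.\qquad\square$$

For Student errors with $\nu>0$ degrees of freedom, Algorithm 3.1 thus converges exactly when $(r+1)\nu\alpha>1$. The classical method is a.s. unbounded when $\nu\alpha\le1$, because then $\limsup_kk^{-\alpha}|e_k|=\infty$. With Cauchy errors, the original Min-Max algorithm converges to $x^*$ for every $\alpha\in(1/2,1]$, whereas the classical method fails for all these $\alpha$.

## 5. Conclusions

When large directions are signalled by large function values, blocking enlarges the class of noise for which SA converges. A harmful step requires $r+1$ large samples in one window. This leads to the tail condition of Theorem 3.1, which Corollary 4.1 shows to be sharp. Any polynomial tail can be accommodated by increasing $r$ and $m$, which gives one answer to the suggestion in [14] of seeking a better switching interval. With shared samples, the same mechanism replaces the objective by its expected trimmed mean.

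Assumption B1 excludes losses with atoms, and hence resampling from a fixed finite data set. The trimmed limit and the rates are proved only for the gradient direction, and the boundary exponent $\beta=\alpha/2$ is not treated.
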